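# Bounded Regret for Self-weighted Truncation: Optimal Rate and Leading Constant

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the optimal regret of online learning with self-weighted $L_1$-regularization. In this model the penalty on a feature is $\lambda$ times the $L_p$ norm of its subgradients so far, with the norm capped at $V$. The bound stated by Oiwa, Matsushima and Nakagawa grows as $\sqrt T$. We show that this growth is necessary only if $p=\infty$ or $\lambda V$ is below the gradient bound. In all other cases, put $L=\lambda^{-p}$ and $N=\min(d,T)$, where $d$ is the dimension. We give a closed-form algorithm whose regret is $O\big(\sqrt{\min\{T,\ pL\ln(eL)+L\min(\ln N,L)\}}\big)$ at every time $T$. This is bounded uniformly in $T$ and $d$. A lower bound matches it up to an absolute constant whenever $\lambda\le1/2$ and $d\ge pL\ln(eL)$. For a large cap and $\ln L\ll\ln N\ll L$, the algorithm also attains the exact leading constant. For example, with $p=2$ and unit bounds, the optimal regret is $(1+o(1))\lambda^{-1}\sqrt{\ln N}$.**

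***Keywords*—Online Learning, Sparsity-inducing Regularization, Dual Averaging, Minimax Regret**

## I. Introduction

Sparse online learning adds an $L_1$ penalty to each loss so that the learner keeps few nonzero weights. Regularized Dual Averaging (RDA) [2], [3] is a standard method for this purpose. Its regret after $T$ rounds is $O(\sqrt T)$.

A uniform penalty tends to remove rare features first. Oiwa, Matsushima and Nakagawa [1] therefore weighted each feature's penalty by the $L_p$ norm of its subgradients. They called the resulting method Self-weighted Truncated Dual Averaging (STDA). Their main theorem states that STDA keeps the regret bound of RDA.

However, self-weighting changes the difficulty of the problem. A subgradient that favors a feature also raises all later penalties on that feature. A fixed weight vector can therefore gain on the zero vector only for a limited time. The $\sqrt T$ analysis makes no use of this fact.

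We propose an algorithm that exploits it. The algorithm learns a sparse direction and, separately, a stake to place on that direction. Its regret is bounded independently of the horizon and the dimension, for all parameters at which an order below $\sqrt T$ is possible. We prove matching lower bounds in high dimension. We also show that the inequality stated in [1] can fail, and we correct it.

The paper has the following parts.

- Section II: we recall STDA and its stated guarantee.
- Section III: we describe two problems of STDA and derive the new algorithm.
- Section IV: we state its regret bound.
- Section V: we give lower bounds and the exact leading constant.
- Section VI: we summarize and list what remains open.

### A. Related Work

STDA builds on the work of Nesterov [2] and Xiao [3], and on frequency-aware truncation [4]. McMahan [5] and Joulani et al. [6] later gave general analyses that cover time-varying composite terms. Adaptive methods [7] replace $T$ by sums of squared subgradients, and Grand-Clément et al. [8] recently found the optimal constant for one bound of that form. In the worst case, these guarantees still grow at least as $\sqrt T$. To our knowledge, neither a smaller order nor a lower bound was known for the self-weighted regret.

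Our algorithm uses several existing ideas. The separation of direction from magnitude, and the learning of a bet through its logarithmic wealth, appear in Cutkosky and Orabona [9]. The closest algorithm is that of Cutkosky and Sarlós [10]. They ran a first-order method on logarithmic wealth to obtain bounds in terms of the variance along the comparator. Multiplicative updates that protect a baseline are due to Even-Dar et al. [11] and Sani et al. [12]. Our small additions to the stake follow Herbster and Warmuth [13]. Kapralov and Panigrahy [14] combined small loss with guarantees on intervals. The thresholding step is that of forward-backward splitting [15].

One of our lower bounds uses rare deviations of a random walk, as did Streeter and McMahan [16]. It also lets the adversary stop the game, as in Harvey et al. [17].

The new ingredients are a sharp description of when and how a comparator can gain under self-weighting (Lemmas 1–3), and loss sequences showing that this description is tight.

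## II. Self-weighted Truncated Dual Averaging (STDA)

Table I lists our notation. We assume $0<\lambda<1$, $p\in[1,\infty]$ and $V\in(0,\infty]$.

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $w^{(i)}$, $\mathbf e_i$ | $i$-th entry of $\mathbf w\in\mathbb R^d$; $i$-th unit vector |
| $\Vert\cdot\Vert$, $\odot$, $[x]_+$ | Euclidean norm; entrywise product; $\max(x,0)$ |
| $\mathrm{soft}(\mathbf z,\mathbf a)$ | vector with entries $\mathrm{sign}(z^{(i)})[\lvert z^{(i)}\rvert-a^{(i)}]_+$ |
| $h(\mathbf w)$ | $\Vert\mathbf w\Vert^2/2$ |
| $\mathcal B$, $\Pi$ | the ball $\{h\le D^2\}$, of radius $B=\sqrt2D$; projection onto it |

In round $t$ the learner chooses $\mathbf w_t$. It then receives a convex loss $\ell_t$ and a subgradient $\mathbf g_t\in\partial\ell_t(\mathbf w_t)$ with $\|\mathbf g_t\|\le G$. The self-weighted penalty is

$$\Psi_t(\mathbf w)=\sum_{i=1}^d\rho_t^{(i)}|w^{(i)}|,\qquad \rho_t^{(i)}=\lambda\min\Big\{V,\ \big\|(g_1^{(i)},\dots,g_t^{(i)})\big\|_p\Big\},\tag{1}$$

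with $\boldsymbol\rho_0=\mathbf 0$. For $f_t=\ell_t+\Psi_t$, the regret is

$$R(T)=\sum_{t=1}^Tf_t(\mathbf w_t)-\min_{\mathbf u\in\mathcal B}\sum_{t=1}^Tf_t(\mathbf u).\tag{2}$$

Theorem 1 of [1] assumes that the best fixed vector lies in $\mathcal B$. Under that assumption, (2) is the regret considered there.

STDA starts at $\mathbf w_1=\mathbf 0$ and uses $\beta_t=\gamma\sqrt t$ in the update

$$\mathbf w_{t+1}=-\frac1{\beta_t}\,\mathrm{soft}\Big(\sum_{\tau\le t}\mathbf g_\tau,\ \sum_{\tau\le t}\boldsymbol\rho_\tau\Big).\tag{3}$$

The guarantee stated in [1] is

$$R(T)\le\big(\gamma D^2+G^2/\gamma\big)\sqrt T.\tag{4}$$

For the best $\gamma$, the right side is $2DG\sqrt T$.

## III. Self-weighted Truncation with Betting (STB)

We begin with two problems of update (3). One example exhibits both.

### A. Fresh Feature Problem

Let $T$ be even, $d\ge T/2$ and $V\ge2^{1/p}G$. Use linear losses with $\mathbf g_{2k-1}=-G\mathbf e_k$ and $\mathbf g_{2k}=G\mathbf e_k$. Then (3) gives

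$$\mathbf w_{2k-1}=\mathbf 0,\qquad \mathbf w_{2k}=\frac{(1-\lambda)G}{\gamma\sqrt{2k-1}}\,\mathbf e_k .$$

The subgradients sum to zero, so $\mathbf 0$ minimizes $\sum_tf_t$ over $\mathbb R^d$. Since $\sum_{k\le T/2}(2k-1)^{-1/2}\ge\sqrt T-1$,

$$R(T)\ge(1-\lambda)(1+2^{1/p}\lambda)\frac{G^2}{\gamma}\big(\sqrt T-1\big).\tag{5}$$

STDA loses a little on each new feature. A dimension-free bound of smaller order than $\sqrt T$ thus needs a different algorithm.

### B. Late Penalty Problem

Take $p=1$, $\lambda=D=1/4$ and $G=\gamma=1$. Then (5) gives $R(T)\ge\frac98(\sqrt T-1)$, whereas (4) asserts $R(T)\le\frac{17}{16}\sqrt T$. Hence (4) fails for even $T>324$.

The cause is that $\Psi_t-\Psi_{t-1}$ is unknown when $\mathbf w_t$ is chosen. In display (34) of [1], the first inequality should be reversed. After that change, $\Psi_t$ cannot be replaced there by the larger $\Psi_{t+1}$.

### C. Corrected Dual Averaging

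Define the *gain* of a vector and its cumulative gain by

$$q_t(\mathbf w)=-\langle\mathbf g_t,\mathbf w\rangle-\Psi_t(\mathbf w),\qquad S_t(\mathbf w)=\sum_{\tau\le t}q_\tau(\mathbf w).$$

By convexity,

$$R(T)\le\max_{\mathbf u\in\mathcal B}S_T(\mathbf u)-\sum_{t\le T}q_t(\mathbf w_t),\tag{6}$$

with equality for linear losses.

We move the late part of the penalty into the subgradient by setting

$$\tilde{\mathbf g}_t(\mathbf v)=\mathbf g_t+(\boldsymbol\rho_t-\boldsymbol\rho_{t-1})\odot\mathrm{sign}(\mathbf v).$$

The triangle inequality gives $0\le\rho_t^{(i)}-\rho_{t-1}^{(i)}\le\lambda|g_t^{(i)}|$. Therefore $\|\tilde{\mathbf g}_t(\mathbf v)\|\le(1+\lambda)G$, and for all $\mathbf u,\mathbf v$,

$$q_t(\mathbf u)-q_t(\mathbf v)\le\langle\tilde{\mathbf g}_t(\mathbf v),\mathbf v-\mathbf u\rangle+\Psi_{t-1}(\mathbf v)-\Psi_{t-1}(\mathbf u).\tag{7}$$

The corrected update starts at $\mathbf w_1=\mathbf 0$ and sets

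$$\mathbf w_{t+1}=\operatorname*{argmin}_{\mathbf w\in\mathcal B}\ \sum_{\tau\le t}\big(\langle\tilde{\mathbf g}_\tau(\mathbf w_\tau),\mathbf w\rangle+\Psi_\tau(\mathbf w)\big)+\beta_th(\mathbf w).\tag{8}$$

This is (3) with $\tilde{\mathbf g}_\tau(\mathbf w_\tau)$ in place of $\mathbf g_\tau$, followed by $\Pi$. The standard argument [3], [5] now applies.

*Proposition 1:* For all $p$, $V$ and $T$, under update (8) the right side of (6) is at most $\big(\gamma D^2+(1+\lambda)^2G^2/\gamma\big)\sqrt T$.

### D. Closed-form Updates of STB

To solve the fresh feature problem, assume $p<\infty$ and $\lambda V\ge G$. Define

$$L=\lambda^{-p},\qquad H=\lceil pL\ln(eL)\rceil,\qquad a_p=\frac{2+p\,[1-2/p]_+^{\,1+p/2}}{p+2},\tag{9}$$

and $\omega(x)=\ln(x+3)+2\ln\ln(x+3)$. For example, $a_1=2/3$ and $a_2=1/2$.

We describe the algorithm for $G=B=1$. In general, divide the subgradients and $V$ by $G$, and multiply the predictions by $B$.

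Lemma 3 explains the constants in (9). While the cap is inactive, a comparator collects essentially all its gain in one window of at most $H$ rounds. Its squared gains in that window sum to at most $a_pL$. The learner does not know where the window is. It therefore tracks a direction $\mathbf v_t$ with a step size suited to $H$ rounds, and raises its stake $m_t$ when that direction gains.

**Algorithm 1** Self-weighted Truncation with Betting (STB)

**Require:** $\alpha=H^{-1/2}$, $\mathbf z_{H+1}=\mathbf 0$, $m_{H+1}=1$, $n_{H+1}=0$.

In rounds $1,\dots,H$, use (8) with $\gamma=\sqrt2(1+\lambda)$.

**for** $t=H+1,H+2,\dots$ **do**

1. Set $\mathbf v_t=\mathrm{soft}(\mathbf z_t,\alpha\boldsymbol\rho_{t-1})$ and $\mathbf k_t=(\mathbf z_t-\mathbf v_t)/\alpha$.
2. Set $\hat{\mathbf v}_t=\mathbf v_t$ if $\Psi_{t-1}(\mathbf v_t)\le1$, and $\hat{\mathbf v}_t=\mathbf 0$ otherwise. Predict $\mathbf w_t=m_t\hat{\mathbf v}_t$.
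3. Receive $\mathbf g_t$, update $\boldsymbol\rho_t$, and compute
$$y_t=q_t(\hat{\mathbf v}_t),\qquad \eta_t=\min\Big\{\frac19,\sqrt{\frac{2\omega(n_t)}{a_pL}}\Big\},\qquad \mu_t=\frac1{1+\eta_ty_t}.$$
4. Set $\mathbf z_{t+1}=\Pi\big(\mathbf z_t-\alpha\mu_t(\tilde{\mathbf g}_t(\mathbf v_t)+\mathbf k_t)\big)$.
5. Set $n_{t+1}=\big\lfloor\sum_{\tau=H+1}^t[y_\tau]_+\big\rfloor$ and
$$m_{t+1}=\min\big\{1,\ m_t(1+\eta_ty_t)+(n_{t+1}-n_t)e^{-\omega(n_{t+1})}\big\}.$$

**end for**

STB does not use the horizon. Its predictions are scaled soft-thresholded vectors in $\mathcal B$. Each round takes one subgradient and $O(d)$ operations.

## IV. Regret Analysis of STB

Put $N=\min(d,T)$ and

$$\Lambda(T)=\min\big\{T,\ H+L\min(\ln N,\,L)\big\}.\tag{10}$$

Our main theorem replaces the horizon $T$ in (4) by $\Lambda(T)$. Below, $c$ and $C$ denote positive absolute constants.

*Theorem 1:* Let $p<\infty$ and $\lambda V\ge G$. For every sequence of convex losses with $\|\mathbf g_t\|\le G$, and every $T\ge1$, STB satisfies

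$$R(T)\le C\,BG\sqrt{\Lambda(T)}.\tag{11}$$

If $\lambda V\ge3G$, then with $\bar\omega=\omega(NL)$ it also satisfies

$$R(T)\le BG\Big(\sqrt{2a_pL\bar\omega}+15\bar\omega+50\sqrt H\Big).\tag{12}$$

In particular, $R(T)\le CBG\sqrt{H+L^2}$ for all $T$ and $d$. Boundedness itself comes from the penalty: without a cap, even the zero predictor has regret at most $BGL$ (see the remark after Lemma 3). The harder part of Theorem 1 is to reduce $L$ to $\sqrt{H+L\ln N}$ at all times simultaneously.

All proofs are in the Appendix.

## V. Lower Bounds

Bounds (4) and (11) are asserted at every time. The matching notion of optimal regret is

$$R^*(T)=\inf_{\text{algorithms}}\ \sup_{\text{losses}}\ \max_{t\le T}R(t).$$

The infimum is over deterministic algorithms, which may know $T$ and may predict anywhere in $\mathbb R^d$. Any nondecreasing regret bound that holds at all times is at least $R^*$.

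*Theorem 2:* Let $p<\infty$ and $\lambda V\ge G$.

(a) If $\lambda\le1/2$ and $d\ge H$, then for every $T\ge1$,

$$c\,BG\sqrt{\Lambda(T)}\le R^*(T)\le C\,BG\sqrt{\Lambda(T)}.$$

(b) Fix $p$. Let $\lambda\to0$ with $\lambda V\ge3G$, $\ln N/\ln L\to\infty$ and $(\ln N)/L\to0$. Then

$$R^*(T)=(1+o(1))\,2DG\sqrt{a_pL\ln N},$$

and STB attains this value.

Thus, in the range of part (b), the exact answer is the expression $2DG\sqrt T$ of [1] with $T$ replaced by $a_p\lambda^{-p}\ln N$.

For fixed $p$, $\lambda\le1/2$ and unrestricted dimension, part (a) says that the optimal regret has order

$$BG\min\Big\{\sqrt T,\ \ \lambda^{-p/2}\sqrt{\ln(eT)},\ \ \lambda^{-p}\Big\}.$$

The next result shows that neither hypothesis of Theorem 1 can be removed.

*Theorem 3:* Suppose that $p=\infty$ or $\lambda V<G$. Put $\nu=\lambda\min(V,G)/G$ if $p=\infty$, and $\nu=\lambda V/G$ otherwise. Then $\nu<1$, and in every dimension

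$$\liminf_{T\to\infty}\frac{R^*(T)}{BG\sqrt T}\ge\sqrt{\frac{1-\nu^2}{2\pi}}.$$

For these parameters, Proposition 1 already has the optimal order in $T$.

## VI. Conclusion

The optimal self-weighted regret is bounded if $p<\infty$ and $\lambda V\ge G$, and grows as $\sqrt T$ otherwise. In the bounded case with $\lambda\le1/2$, STB attains the optimal dimension-free regret at every horizon, up to an absolute constant. It also attains the leading constant in the range of Theorem 2(b). The improvement over $\sqrt T$ begins when $T$ is large compared with $H$.

We have not determined the optimal dependence on the parameters when $d<H$ or $\lambda>1/2$. It also remains open whether STB can be given lazy updates like those of STDA. Our results concern regret, and we make no empirical claim about classification accuracy.

## Appendix: Regret Analysis of STB and Lower Bounds

### A. Proof of Proposition 1

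Write $\tilde{\mathbf g}_t=\tilde{\mathbf g}_t(\mathbf w_t)$ and $\beta_0=\beta_1$. The point $\mathbf w_t$ minimizes over $\mathcal B$ the $\beta_{t-1}$-strongly convex function

$$\Phi_t(\mathbf w)=\sum_{\tau<t}\big(\langle\tilde{\mathbf g}_\tau,\mathbf w\rangle+\Psi_\tau(\mathbf w)\big)+\beta_{t-1}h(\mathbf w).$$

Hence, for all $\mathbf w\in\mathcal B$,

$$\Phi_t(\mathbf w)+\langle\tilde{\mathbf g}_t,\mathbf w\rangle\ge\Phi_t(\mathbf w_t)+\langle\tilde{\mathbf g}_t,\mathbf w_t\rangle-\frac{\|\tilde{\mathbf g}_t\|^2}{2\beta_{t-1}}.$$

For $t<T$ take $\mathbf w=\mathbf w_{t+1}$. The left side is then at most $\Phi_{t+1}(\mathbf w_{t+1})-\Psi_t(\mathbf w_{t+1})$. For $t=T$ take $\mathbf w=\mathbf u\in\mathcal B$. Summing gives

$$\sum_{t\le T}\big(\langle\tilde{\mathbf g}_t,\mathbf w_t-\mathbf u\rangle+\Psi_{t-1}(\mathbf w_t)-\Psi_{t-1}(\mathbf u)\big)\le\beta_{T-1}D^2+\sum_{t\le T}\frac{\|\tilde{\mathbf g}_t\|^2}{2\beta_{t-1}}.$$

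Now use (7) and $\sum_{t\le T}1/\beta_{t-1}\le2\sqrt T/\gamma$. □

### B. Gains of a Comparator

From here on, $G=B=1$. Except in the proof of Theorem 3, we assume $p<\infty$ and $\lambda V\ge1$. Intervals are sets of consecutive rounds.

*Lemma 1:* Fix a coordinate and omit its index.

(a) If $\rho_t<\lambda V$, then $|g_t|-\rho_t\le L(\rho_t-\rho_{t-1})-\rho_t/p$.

(b) $\sum_{t\ge1}[\,|g_t|-\rho_t]_+\le L$.

(c) If $\rho_T\ge3$, then $\sum_{t\le T}(|g_t|-\rho_t)\le0$.

*Proof:* (a) The case $\rho_t=0$ is trivial. Otherwise, since the cap is inactive,

$$|g_t|^p/L=\rho_t^p-\rho_{t-1}^p\le p\rho_t^{p-1}(\rho_t-\rho_{t-1}).$$

The inequality $x^p\ge1+p(x-1)$ for $x\ge0$ then gives

$$L(\rho_t-\rho_{t-1})\ge\frac{\rho_t}p\Big(\frac{|g_t|}{\rho_t}\Big)^p\ge\frac{\rho_t}p+|g_t|-\rho_t.$$

(b) Rounds with $\rho_t\ge1$ contribute zero. The other rounds form an initial segment, on which (a) applies and the increments of $\rho_t$ sum to at most 1.

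(c) The value $\rho_t^p$ rises by at most $1/L$ per round. So at least $L(3^p-2^p)\ge L$ rounds $t\le T$ have $\rho_t\ge2$. Each contributes at most $-1$. By (b), the remaining rounds contribute at most $L$. □

The next function measures the variance obtainable per unit of growth of the penalty. For $0<\zeta\le1$, let

$$F(\zeta)=\max_{0<b\le1}\frac{b^2-\zeta^{2/p}}{b^p}.$$

It is nonnegative and nonincreasing, and $F(1)=0$.

*Lemma 2:* The maximum is attained at $b^p=\chi(\zeta)$ for some $\chi(\zeta)\in[\zeta,1]$. Moreover, $\int_0^1F=a_p\in[1/12,1]$, and

$$F(\zeta)\ge\frac{\ln2}{p}\,\zeta^{2/p-1}\qquad(\zeta\le1/2).\tag{13}$$

*Proof:* As a function of $x=b^p$, the objective has derivative $x^{-2}\big((2/p-1)x^{2/p}+\zeta^{2/p}\big)$.

If $p\le2$, this is positive. So $\chi=1$, $F(\zeta)=1-\zeta^{2/p}$ and $\int_0^1F=2/(p+2)$.

If $p>2$, put $\zeta_*=(1-2/p)^{p/2}$. Then $\chi(\zeta)=\min(1,\zeta/\zeta_*)$. Thus $F(\zeta)=\frac2p(\zeta/\zeta_*)^{2/p-1}$ below $\zeta_*$, and $F(\zeta)=1-\zeta^{2/p}$ above it. Hence

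$$\int_0^1F=\zeta_*+(1-\zeta_*)-\frac p{p+2}\big(1-\zeta_*^{1+2/p}\big)=a_p.$$

For (13), take $b^p=2\zeta$ and use $2^{2/p}-1\ge(2\ln2)/p$. Integrating (13) gives $a_p\ge(\ln2)/8\ge1/12$. The bound $a_p\le1$ is clear from (9). □

*Lemma 3:* Let $\|\mathbf u\|\le1$ and $T'\ge H$. Suppose that $\rho_{T'}^{(i)}<\lambda V$ on the support of $\mathbf u$. Then there is a possibly empty interval $I\subseteq(H,T']$ with

$$S_{T'}(\mathbf u)\le1+[S_H(\mathbf u)]_++\sum_{t\in I}q_t(\mathbf u),\tag{14}$$

such that $\Psi_t(\mathbf u)\le1$ on $I$ and

$$|I|\le H,\qquad\sum_{t\in I}q_t(\mathbf u)\le L,\qquad\sum_{t\in I}q_t(\mathbf u)^2\le a_pL.$$

*Proof:* Omit the argument $\mathbf u$. Write $\psi_t=\Psi_t(\mathbf u)$ and $s_t=-\langle\mathbf g_t,\mathbf u\rangle$. Then $q_t=s_t-\psi_t$, $|s_t|\le1$, and $\psi_t$ is nondecreasing. Summing Lemma 1(a) with weights $|u^{(i)}|$ gives

$$q_t\le L(\psi_t-\psi_{t-1})-\psi_t/p\qquad(t\le T').\tag{15}$$

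Let $t_1$ be the first maximizer of $S_t$ on $[H,T']$. If $t_1=H$ or $S_{t_1}\le1$, take $I=\emptyset$.

Otherwise $q_{t_1}>0$, so $\psi_{t_1}<1$. Let $t_0$ be the last time in $[H,t_1)$ with $S_{t_0}\le1$, or $t_0=H$ if there is none. Then $I=(t_0,t_1]$ satisfies (14), and (15) gives $\sum_Iq_t\le L$.

*Length.* Put $Q_t=1+\frac1p\sum_{\tau\le t}\psi_\tau$. For $t\in I$ we have $S_t>1$. Summing (15) from round 1 therefore gives

$$Q_t\le L\psi_t=pL(Q_t-Q_{t-1}).$$

Thus $Q_{t-1}\le e^{-1/(pL)}Q_t$ on $I$. Since $Q_{t_0}\ge1$ and $Q_{t_1}\le L$, we get $|I|\le pL\ln L\le H$.

*Squares.* Summation by parts and the maximality of $S_{t_1}$ give

$$\sum_I\psi_tq_t=\psi_{t_0+1}(S_{t_1}-S_{t_0})+\sum_{t=t_0+2}^{t_1}(\psi_t-\psi_{t-1})(S_{t_1}-S_{t-1})\ge0.$$

Because $q_t^2=s_t^2-\psi_t^2-2\psi_tq_t$, it follows that $\sum_Iq_t^2\le\sum_I(s_t^2-\psi_t^2)$.

Let $\zeta_t=L^{-1}\sum_{\tau\le t}|s_\tau|^p$. Minkowski's inequality gives $\zeta_t^{1/p}\le\psi_t<1$ for $t\le t_1$. Rounds with $s_t=0$ contribute at most zero to the last sum. In the other rounds,

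$$s_t^2-\psi_t^2\le|s_t|^pF(\zeta_t)=L(\zeta_t-\zeta_{t-1})F(\zeta_t)\le L\int_{\zeta_{t-1}}^{\zeta_t}F.$$

Lemma 2 completes the proof. □

*Remark:* Let $V=\infty$. Then (15) gives $S_t\le L\psi_t$ for all $t$, and $S_t$ cannot increase in a round with $\psi_t\ge1$. So the zero predictor has regret at most $L$.

### C. Regret of STB on an Interval

*Lemma 4:* Let $I\subseteq(H,T]$ be an interval, and put $E=\sqrt{a_pL\bar\omega/2}$ with $\bar\omega=\omega(NL)$.

(a) $-\sum_Iq_t(\mathbf w_t)\le18\sqrt L$.

(b) If $\|\mathbf u\|\le1$ and $q_t(\mathbf u)\ge-3$ on $I$, then

$$\sum_I\big(q_t(\mathbf u)-q_t(\mathbf w_t)\big)\le(E+6\bar\omega)\frac{\sum_Iq_t(\mathbf u)^2}{a_pL}+\Big(2\sqrt H+\frac{6|I|}{\sqrt H}\Big)+(E+9\bar\omega+2).$$

*Proof:* We first record some properties of Algorithm 1. We have $\|\mathbf v_t\|\le\|\mathbf z_t\|\le1$ and $\Psi_t(\hat{\mathbf v}_t)\le1+\lambda$. Hence $y_t\in[-3,1]$, $\mu_t\in(0,3/2]$ and $m_t\in(0,1]$.

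Positive homogeneity gives $q_t(\mathbf w_t)=m_ty_t$. Also $y_t\ge q_t(\mathbf v_t)$, because $\Psi_{t-1}(\mathbf v_t)>1$ implies $q_t(\mathbf v_t)<0$.

The counter $n_t$ rises by 0 or 1 in each round, so $\eta_t$ is nondecreasing. Since $[y_t]_+\le\sum_i[\,|g_t^{(i)}|-\rho_t^{(i)}]_+$, Lemma 1(b) gives $n_t\le\min(T,dL)\le NL$ for $t\le T$. Using also $\omega\ge1$, we obtain

$$\frac1{\eta_t}\le9\sqrt L,\qquad\frac{\omega(n_t)}{\eta_t}\le E+9\bar\omega,\qquad\frac{\eta_t}2+3\eta_t^2\le\frac{E+6\bar\omega}{a_pL}.\tag{16}$$

Write $m_t'=m_t(1+\eta_ty_t)$.

(a) Step 5 gives

$$-m_ty_t=\frac{m_t-m_t'}{\eta_t}\le\frac{m_t-m_{t+1}}{\eta_t}+\frac{(n_{t+1}-n_t)e^{-\omega(n_{t+1})}}{\eta_t}.$$

As $1/\eta_t$ is nonincreasing and $0<m_t\le1$, the first terms sum to at most $9\sqrt L$. So do the second terms, because $\sum_{n\ge1}e^{-\omega(n)}\le1/\ln3<1$.

(b) Let $\phi_t(x)=\eta_t^{-1}\ln(1+\eta_tx)$. We split $q_t(\mathbf u)-m_ty_t$ into three terms:

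$$\big[q_t(\mathbf u)-\phi_t(q_t(\mathbf u))\big]+\big[\phi_t(q_t(\mathbf u))-\phi_t(y_t)\big]+\big[\phi_t(y_t)-m_ty_t\big].$$

*First term.* For $x\ge-3$ and $\eta_t\le1/9$,

$$x-\phi_t(x)=\int_0^x\frac{\eta_ts}{1+\eta_ts}\,ds\le\frac{\eta_tx^2}{2(1-3\eta_t)}\le\Big(\frac{\eta_t}2+3\eta_t^2\Big)x^2.$$

By (16), this gives the first part of the claimed bound.

*Second term.* Soft-thresholding gives $\mathbf k_t\in\partial\Psi_{t-1}(\mathbf v_t)$. Abbreviate $\tilde{\mathbf g}=\tilde{\mathbf g}_t(\mathbf v_t)$, $\mathbf k=\mathbf k_t$ and $\mu=\mu_t=\phi_t'(y_t)$. Concavity of $\phi_t$, the bound $y_t\ge q_t(\mathbf v_t)$ and (7) yield

$$\phi_t(q_t(\mathbf u))-\phi_t(y_t)\le\mu\langle\tilde{\mathbf g}+\mathbf k,\mathbf v_t-\mathbf u\rangle.$$

Put $\mathbf a=(1-\mu)\mathbf k-\mu\tilde{\mathbf g}$. Then $\mathbf z_t=\mathbf v_t+\alpha\mathbf k$ and $\mathbf z_{t+1}=\Pi(\mathbf v_t+\alpha\mathbf a)$. Projection does not increase the distance to $\mathbf u$, so

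$$\|\mathbf z_t-\mathbf u\|^2-\|\mathbf z_{t+1}-\mathbf u\|^2\ge2\alpha\mu\langle\tilde{\mathbf g}+\mathbf k,\mathbf v_t-\mathbf u\rangle+\alpha^2\big(\|\mathbf k\|^2-\|\mathbf a\|^2\big).$$

Since $(1-\mu)^2+\mu(2-\mu)=1$, the Cauchy–Schwarz inequality gives

$$\|\mathbf a\|^2\le\|\mathbf k\|^2+\frac\mu{2-\mu}\|\tilde{\mathbf g}\|^2\le\|\mathbf k\|^2+12.$$

The second terms therefore sum to at most $2/\alpha+6\alpha|I|$.

*Third term.* Let $s$ be the first round of $I$ with $n_{s+1}>n_s$, or the last round of $I$ if there is none. We have $\phi_t(y_t)-m_ty_t\le(1-m_t)y_t\le[y_t]_+$. So the rounds of $I$ up to $s$ contribute at most 2.

For the later rounds, put $\Delta(m)=m-1-\ln m\ge0$. Since $m_{t+1}$ lies between $m_t'$ and 1,

$$\phi_t(y_t)-m_ty_t=\frac{\Delta(m_t)-\Delta(m_t')}{\eta_t}\le\frac{\Delta(m_t)-\Delta(m_{t+1})}{\eta_t}.$$

If such rounds exist, then $m_{s+1}\ge e^{-\omega(n_{s+1})}$. Their total is therefore at most

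$$\Delta(m_{s+1})/\eta_{s+1}\le\omega(n_{s+1})/\eta_{s+1}\le E+9\bar\omega.\qquad\square$$

### D. Proof of Theorem 1

For $T\le H$, Proposition 1 bounds (6) by $\sqrt2(1+\lambda)\sqrt T\le3\sqrt T$. This proves both claims in that case.

Now let $T>H$, and let $\mathbf u$ maximize $S_T$ over $\mathcal B$. Gains are additive over coordinates, so we may set to zero every coordinate whose contribution is not positive. Each remaining coordinate satisfies

$$\sum_{t\le T}\big(|g_t^{(i)}|-\rho_t^{(i)}\big)>0.\tag{17}$$

*Proof of (12).* By Lemma 1(c), $\rho_T^{(i)}<3\le\lambda V$ on the support of $\mathbf u$. Take $I$ from Lemma 3 with $T'=T$. Apply Proposition 1 on $[1,H]$, with comparator $\mathbf u$ or $\mathbf 0$. Apply Lemma 4(b) on $I$, and Lemma 4(a) on the at most two remaining intervals. This gives

$$R(T)\le1+3\sqrt H+\big(2E+15\bar\omega+8\sqrt H+2\big)+36\sqrt L.$$

Since $1\le L\le H$, inequality (12) follows.

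*Proof of (11).* Here the cap may be active on the support. Call coordinate $i$ *exhausted* at time $t$ if $\rho_t^{(i)}\ge1$. An exhausted coordinate has nonpositive gain. A coordinate that is not exhausted has an inactive cap.

Let $\mathbf u'$ be the restriction of $\mathbf u$ to one support coordinate that is exhausted earliest. If none is exhausted by time $T$, let $\mathbf u'=\mathbf 0$. Put $\mathbf u''=\mathbf u-\mathbf u'$. Let $T'$ and $T''$ be the last times in $[0,T]$ at which no support coordinate of $\mathbf u'$, respectively $\mathbf u''$, is exhausted.

If $T''<T$, two support coordinates $i,j$ of $\mathbf u$ are exhausted throughout $(T'',T]$. Add (17) for these two coordinates. Lemma 1(b) and $|g_t^{(i)}|+|g_t^{(j)}|\le\sqrt2$ give

$$0<2L-(2-\sqrt2)(T-T'').$$

So $T-T''\le4L$ in every case.

Take $I'$ and $I''$ from Lemma 3 for $(\mathbf u',T')$ and $(\mathbf u'',T'')$. Use the empty interval if the relevant time is at most $H$. Let $J$ be the set of rounds in $(\max(H,T''),T]$ with $\Psi_t(\mathbf u'')\le1$. It is an interval of length at most $4L$.

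After $T'$, the gain of $\mathbf u'$ is nonpositive. After $\max(H,T'')$, the gain of $\mathbf u''$ is negative outside $J$. Define

$$\mathbf u_t=\mathbb 1[t\in I']\,\mathbf u'+\mathbb 1[t\in I''\cup J]\,\mathbf u''.$$

The number $[S_H(\mathbf u')]_++[S_H(\mathbf u'')]_+$ is the value of $S_H$ at one of $\mathbf 0,\mathbf u',\mathbf u'',\mathbf u$. So (14) and Proposition 1 give

$$R(T)\le2+3\sqrt H+\sum_{H<t\le T}\big(q_t(\mathbf u_t)-q_t(\mathbf w_t)\big).\tag{18}$$

The sequence $\mathbf u_t$ has at most seven constant pieces, and it is nonzero in at most $6H$ rounds. We have $\Psi_t(\mathbf u_t)\le2$, so $q_t(\mathbf u_t)\ge-3$. Also

$$\sum_tq_t(\mathbf u_t)^2\le2(L+L+16L)=36L,\qquad\sum_tq_t(\mathbf u_t)\le6L.$$

If $\bar\omega\le L$, apply Lemma 4 to each piece and use $a_p\ge1/12$. Then (18) gives $R(T)\le C(\sqrt H+\sqrt{L\bar\omega})$.

If $\bar\omega>L$, use $\sum_tq_t(\mathbf u_t)\le6L$ and apply Lemma 4(a) to $(H,T]$. Then $R(T)\le C(\sqrt H+L)$.

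We have $\bar\omega\le3\ln N+3\ln(4L)$ and $L\ln(4L)\le2H$. After enlarging $C$, both cases give

$$R(T)\le C\sqrt{H+L\min(\ln N,L)}.$$

Finally, $L\ln T\le L\ln L+T$, so $H+L\ln N\le3T$ when $T>H$. This proves (11). □

### E. Proofs of Theorems 2 and 3

We use random linear losses with finitely many outcomes. Call such a sequence *fair* if, for each fixed $\mathbf w$, the conditional mean of $q_t(\mathbf w)$ given the past is at most zero. The learner's cumulative gain is then a supermartingale. Since (6) is an equality for linear losses, every stopping time $\tau\le T$ satisfies

$$R^*(T)\ge\mathbb E\max_{\|\mathbf u\|\le1}S_\tau(\mathbf u).\tag{19}$$

The maximum on the right is always nonnegative.

A *run* on an unused coordinate $i$ is specified by magnitudes $b_t\le1$ whose penalty weights $\rho_t$, computed from (1), satisfy $\rho_t\le b_t$. It uses $\mathbf g_t=-s_t\mathbf e_i$, where the $s_t\in\{-b_t,b_t\}$ are independent with mean $\rho_t$.

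A run is fair. The total gain of $\mathbf e_i$ is $X=\sum_t(s_t-\rho_t)$. This is a sum of independent mean-zero variables bounded by 2, with variance $\sigma^2=\sum_t(b_t^2-\rho_t^2)$.

*Proof of Theorem 3:* Use one run of length $T$ with $b_t=1$. Then $\rho_t\le\nu$, so $\sigma^2\ge(1-\nu^2)T$. By the central limit theorem, $X/\sigma$ converges to a standard normal variable. Its second moment is 1, so $\mathbb E[X]_+/\sigma\to1/\sqrt{2\pi}$. Apply (19). □

Theorem 2 needs two constructions. The first accounts for the term $H$ in (10).

*Lemma 5:* If $\lambda\le1/2$, $L\ge16$ and $d\ge H$, then $R^*(T)\ge c\sqrt{\min(T,H)}$.

*Proof:* Let $n=\min\{T,\lfloor pL\ln L/16\rfloor\}$. Then $n\ge\min(T,H/64)$ and $2n\le d$. Put $\delta=1/(24\sqrt n)$. Choose $b_1,\dots,b_n>0$ successively so that

$$b_t-\theta_t=\delta,\qquad\theta_t=\lambda\Big(\sum_{\tau\le t}b_\tau^p\Big)^{1/p}.$$

This is possible by continuity, since $\lambda<1$. The sequence $b_t$ is increasing. We claim that $b_n\le1/2$.

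If $n\le\sqrt L$, then $\theta_n\le\lambda n^{1/p}b_n\le\sqrt\lambda\,b_n$. So $b_n\le4\delta\le1/2$.

Suppose $n>\sqrt L$. Whenever $\theta_t\ge p\delta$, we have $b_t^p\le e\theta_t^p$, and hence

$$\theta_{t-1}^p\ge(1-e/L)\theta_t^p\ge e^{-4/L}\theta_t^p.$$

Induction gives $\theta_t\le p\delta e^{4t/(pL)}$. Thus $b_n\le\frac p{12}n^{-1/2}e^{4n/(pL)}$.

The function $x^{-1/2}e^{4x/(pL)}$ is log-convex. At both ends of $[\sqrt L,\ pL\ln L/16]$ it is at most $eL^{-1/4}$. Since $L\ge2^p$, we obtain

$$b_n\le\frac e{12}\,p\,2^{-p/4}\le\frac1{3\ln2}<\frac12.$$

This proves the claim.

Start with $2n$ live coordinates. In round $t$, remove one of the $j=2n-t+1$ live coordinates uniformly at random. Give it the gradient entry $(j-1)\delta/\sqrt{2n}$. Give the other live coordinates the entry $-b_t/\sqrt{2n}$, and all remaining coordinates zero. Then $\|\mathbf g_t\|\le1$.

Consider a weight $w$ on a live coordinate. If the coordinate survives, its gain is

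$$(b_tw-\theta_t|w|)/\sqrt{2n}\le\delta w/\sqrt{2n}.$$

If it is removed, which has probability $1/j$, its gain is at most $-(j-1)\delta w/\sqrt{2n}$. The mean is at most zero. Coordinates that are not live have nonpositive gain, so the sequence is fair.

The unit vector with equal positive entries on the $n$ final survivors gains $\delta/\sqrt2$ in every round. By (19), $R^*(T)\ge\sqrt n/34$. □

The second construction accounts for the term $L\ln N$. It uses Kolmogorov's lower exponential inequality [18, Lemma 8.1], in the following form. For each $\varepsilon>0$ there is $A_\varepsilon\ge1$ with this property. If $X$ is a finite sum of independent mean-zero variables bounded by 2, with variance $\sigma^2>0$, and if $A_\varepsilon\sigma\le M\le\sigma^2/A_\varepsilon$, then

$$\Pr(X>M)\ge\exp\Big(-\frac{(1+\varepsilon)M^2}{2\sigma^2}\Big).\tag{20}$$

*Lemma 6:* Fix $\varepsilon>0$. Let $\lambda\le1/2$ and $N>L^4$, with $L\ge16$ sufficiently large in terms of $\varepsilon$ only. Put $K=\lfloor N/L^2\rfloor$. Then, for some $\sigma^2\ge L\int_{2/L}^1F\ge L/24$,

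$$R^*(T)\ge\Big(1-e^{-K^{\varepsilon/(1+\varepsilon)}}\Big)M,\qquad M=\min\Big\{\frac{\sigma\sqrt{2\ln K}}{1+\varepsilon},\ \frac{\sigma^2}{A_\varepsilon}\Big\}.$$

*Proof:* Starting at 1, iterate $\zeta\mapsto\zeta-\chi(\zeta)/L$ until the value is first at most $1/L$. All values are positive because $\chi\le1$. List them as $\zeta_1<\dots<\zeta_n=1$, and put $\zeta_0=0$. Since $\chi(\zeta)\ge\zeta$, we have $n\le2+L\ln L\le L^2$.

Set $b_t^p=L(\zeta_t-\zeta_{t-1})$. Then $\rho_t=\zeta_t^{1/p}\le b_t\le1$, so these magnitudes define a run. For $t\ge2$ we have $b_t^p=\chi(\zeta_t)$. Therefore

$$\sigma^2\ge L\sum_{t=2}^n(\zeta_t-\zeta_{t-1})F(\zeta_t)\ge L\int_{\zeta_1}^1F(\zeta+1/L)\,d\zeta\ge L\int_{2/L}^1F.$$

Here $F$ is extended by zero beyond 1, and we used that each step is at most $1/L$. By (13) and $(4/L)^{2/p}\le\lambda\le1/2$,

$$\int_{2/L}^1F\ge\frac{\ln2}2\,2^{-2/p}\big(1-(4/L)^{2/p}\big)\ge\frac1{24}.$$

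Perform up to $K$ independent copies of this run, one after another, each on a new coordinate. Stop after the first copy with $X>M$, or after the last copy. This uses at most $T$ rounds and $d$ coordinates.

We have $K\ge N^{1/3}\ge L$ and $\sigma^2\ge L/24$. So (20) applies when $L$ is large enough. Each copy succeeds with probability at least $K^{-1/(1+\varepsilon)}$. After a success on coordinate $i$, we have $S_\tau(\mathbf e_i)>M$. The claim follows from (19). □

*Proof of Theorem 2:* (a) The upper bound is (11), which is nondecreasing in $T$. For the lower bound, let $L_0\ge16$ be an absolute constant that suffices in Lemma 6 with $\varepsilon=1$. There are three cases.

- If $L<L_0$, then $p\le\log_2L_0$, so $\Lambda(T)$ is bounded by an absolute constant. A one-round run with $b_1=1$ gives $R^*(T)\ge(1-\lambda^2)/2\ge3/8$.
- If $L\ge L_0$ and $N\le L^4$, then $\Lambda(T)\le5\min(T,H)$. Lemma 5 gives the result.
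- If $L\ge L_0$ and $N>L^4$, Lemma 6 gives $R^*(T)\ge c\min(\sqrt{L\ln N},L)$. The larger of this bound and that of Lemma 5 is at least a constant multiple of $\sqrt{\Lambda(T)}$.

(b) In the stated limit, $\bar\omega\sim\ln N$. Both $\bar\omega$ and $\sqrt H$ are $o(\sqrt{L\ln N})$. So (12) shows that STB has

$$\max_{t\le T}R(t)\le(1+o(1))\sqrt{2a_pL\ln N}.$$

For the lower bound, fix $\varepsilon>0$ in Lemma 6. We have $\ln K\sim\ln N$, and Lemma 2 gives $\sigma^2\ge(a_p-o(1))L$. Since $\ln K=o(L)$, the first term in the definition of $M$ is eventually the smaller one. Hence

$$\liminf\frac{R^*(T)}{\sqrt{2a_pL\ln N}}\ge\frac1{1+\varepsilon}.$$

Let $\varepsilon\to0$, and restore the scale factor $BG=\sqrt2DG$. □
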